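# Unreliable Job Selection with a Fixed Set of Success Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Unreliable Job Selection and Sequencing Problem (UJSSP) of Agnetis, Leus, Perneel and Salvadori, jobs are paid for in advance and then run on a machine that may break down permanently. We ask how its complexity depends on the set $\Pi\subseteq\mathbb Q\cap(0,1)$ of permitted success probabilities, when rewards and costs are arbitrary. The answer is governed by the multiplicative rank $d$ of $\Pi$. The problem is polynomially solvable if $d$ is finite and, under the Exponential Time Hypothesis, only then. For every finite $\Pi$, the forward stepwise algorithm solves instances with $n$ jobs in $O(n^{d+1})$ arithmetic operations. If $d\ge4$, the Strong Exponential Time Hypothesis excludes time $O(n^{d-1-\varepsilon})$ for every algorithm. For finite $\Pi$ we also determine, unconditionally, how many candidate sets the stepwise algorithms retain in the worst case. The forward algorithm retains $\Theta(n^d)$. The backward algorithm retains polynomially many if $d=1$, and $n^{\Theta(\log n)}$ if $d\geq2$.

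**Keywords:** single-machine scheduling, unreliable jobs, multiplicative rank, fine-grained complexity, parametric shortest paths

## 1 Introduction

Reliability data are usually coarse: jobs are placed in a few risk classes, or their chances of success are quoted as whole percentages. In this paper we examine how much this helps when jobs must be selected for an unreliable machine.

We use the model of Agnetis et al. (2025). Each job $j\in J=\{1,\dots,n\}$ has a rational cost $c_j\ge0$, a rational reward $r_j\ge0$ and a success probability $\pi_j$. The selected jobs are all paid for and then run one at a time. Rewards are collected until the first failure. Any selected set is best sequenced by non-increasing values of the index

$$Z_j=\frac{\pi_jr_j}{1-\pi_j}$$

(Mitten, 1960; Kadane, 1969), and we number the jobs in this order. Write $\pi(S)=\prod_{j\in S}\pi_j$, $c(S)=\sum_{j\in S}c_j$ and $S_{\le j}=S\cap\{1,\dots,j\}$, and define $S_{<j}$, $S_{\ge j}$ and $S_{>j}$ likewise. With $Z_{n+1}=0$, the expected reward of $S$ is

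$$R(S)=\sum_{j\in S}r_j\,\pi(S_{\le j})=Z_1-\sum_{j=1}^n(Z_j-Z_{j+1})\,\pi(S_{\le j}).\tag{1}$$

Applied to the jobs of $S$ alone, (1) shows that $R(S)$ is at most the largest index in $S$. UJSSP asks for a set maximizing $z(S)=R(S)-c(S)$.

Agnetis et al. prove that UJSSP is NP-hard, and that it is polynomially solvable when all probabilities coincide. They also introduce two *stepwise algorithms*, which maintain upper envelopes of the lines

$$F(S,r)=z(S)+\pi(S)\,r\qquad\text{and}\qquad B(S,p)=p\,R(S)-c(S).$$

After handling job $j$, the *forward* algorithm retains one *candidate* set for each linear piece of

$$f_j(r)=\max_{S\subseteq J_{\le j}}F(S,r),\qquad 0\le r\le R(J_{>j}).$$

The *backward* algorithm does the same for

$$g_j(p)=\max_{S\subseteq J_{\ge j}}B(S,p),\qquad \pi(J_{<j})\le p\le1.$$

Both solve random instances with 10,000 jobs, but no worst-case analysis is given.

For a nonempty set $\Pi\subseteq\mathbb Q\cap(0,1)$, let UJSSP($\Pi$) be the problem in which every $\pi_j$ belongs to $\Pi$. We ask: *for which $\Pi$ is UJSSP($\Pi$) polynomially solvable, and with what exponent?*

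The relevant quantity is the *rank* $d$ of $\Pi$, the dimension of the span of $\{\ln\pi:\pi\in\Pi\}$ over $\mathbb Q$. Thus $\{1/2,1/4,1/8\}$ has rank 1 and $\{1/2,1/3\}$ has rank 2. The whole percentages have rank 25, the number of primes below 100. Our results are as follows, where ETH and SETH denote the Exponential Time Hypothesis and its strong form.

- UJSSP($\Pi$) is polynomially solvable if $d$ is finite. Under ETH, it is not polynomially solvable for any $\Pi$ of infinite rank.
- For finite $\Pi$, the forward algorithm needs $O(n^{d+1})$ arithmetic operations. Under SETH, for *every* finite $\Pi$ with $d\ge4$, no algorithm runs in time $O(n^{d-1-\varepsilon})$ for any $\varepsilon>0$.
- For finite $\Pi$, the backward algorithm is polynomial if and only if $d=1$. In particular, for $\Pi=\{1/2,1/3\}$ it can take superpolynomial time, while the forward algorithm needs $O(n^3)$ operations.

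Constants in asymptotic notation may depend on $\Pi$. Section 2 reviews earlier work. Section 3 proves the complexity results, Section 4 counts the candidates of the two stepwise algorithms, and Section 5 concludes.

## 2 Related work

UJSSP is equivalent to the college selection problem of Chade and Smith (2006), for which a greedy algorithm is optimal when costs are equal; see also Stadje (1995). Olszewski and Vohra (2016) give conditions under which greedy selection tolerates unequal costs. Agnetis et al. (2025) deduce from these conditions that it solves the case $|\Pi|=1$. Kapur and Hong (2022) study the variant with a budget, proving NP-completeness and giving a pseudopolynomial algorithm and an approximation scheme. In deterministic scheduling with rejection, Mnich and Wiese (2015) use the number of distinct processing times as a parameter, together with the number of rejected jobs. We know of no earlier lower bound for UJSSP with a fixed finite set of probabilities.

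The existing NP-hardness proof does not give such a bound. It starts from Product Partition (Ng et al., 2010) and uses the reciprocals of the input integers as probabilities. If these integers come from a fixed finite set, Product Partition is an integer program with a fixed number of variables, and is solvable in nearly linear time (Lenstra, 1983). Our reduction therefore has to exploit the sequence of the jobs. We do borrow one device from Agnetis et al.: costs proportional to $-\ln\pi_j$ can be used to single out one value of $\pi(S)$.

We reduce from *Subset Sum*: given positive integers $s_1,\dots,s_m\le T$, decide whether some of them sum to $T$. We use two known bounds.

- **(H1)** Under SETH, Subset Sum cannot be solved in time $T^{1-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$ (Abboud et al., 2022).
- **(H2)** Under ETH, there is a $\sigma>0$ such that Subset Sum cannot be solved in time $T^{\sigma}m^{O(1)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, in which $m$ and $\log T$ are linear in the number of variables and clauses.

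The breakpoints of $g_j$ correspond to the critical values of a linear contract. Dütting et al. (2021) show that there are $O(n^2)$ of these for gross substitutes rewards, and that there can be exponentially many for submodular rewards. Our analysis of $g_j$ relies on parametric shortest paths. We use the upper-bound argument of Gusfield (1980), and the extension by Gajjar and Radhakrishnan (2019) of the lower bound of Carstensen (1983).

## 3 Complexity

We begin with the upper bound, which is a counting argument. The lower bound takes three steps. We make the paths of a graph the optimal job sets, build a graph whose path lengths encode subset sums, and break the tie among the paths in favor of a prescribed length.

### 3.1 Probabilities of finite rank

The envelopes satisfy

$$f_j(r)=\max\{f_{j-1}(r),\ f_{j-1}(\pi_j(r_j+r))-c_j\},$$

$$g_j(p)=\max\{g_{j+1}(p),\ p\pi_jr_j-c_j+g_{j+1}(\pi_jp)\}.$$

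All arguments on the right lie in the ranges given in Section 1. Each envelope is therefore obtained from the previous candidates and their extensions by job $j$.

**Theorem 1.** *If $\Pi$ has finite rank $d$, the forward algorithm solves UJSSP($\Pi$) in polynomial time. If $\Pi$ is finite, it retains $O(n^d)$ candidates at each step and can be implemented with $O(n^{d+1})$ arithmetic operations.*

*Proof.* Different pieces of $f_j$ have different slopes $\pi(S)$, so it suffices to count products.

A finite $\Pi$ generates a multiplicative group isomorphic to $\mathbb Z^d$. A product of at most $n$ elements of $\Pi$ has coordinates of size $O(n)$, so there are $O(n^d)$ such products. At each step, the old lines and their extensions form two lists sorted by slope. Merging them and extracting the upper envelope takes a linear number of operations.

Now let $\Pi$ be any set of finite rank, and choose $d$ elements with independent logarithms. Every $\pi\in\Pi$ has a positive power in the group that they generate. Hence only a fixed number $s$ of primes occur in the numerators and denominators of $\Pi$. On an input of $\ell$ bits, each prime has exponent between $-\ell$ and $\ell$ in $\pi(S)$. There are thus at most $(2\ell+1)^s$ slopes, and all numbers computed have polynomial length. ∎

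For finite $\Pi$ and integer rewards and costs of $O(n)$ bits, the running time in bit operations is $n^{d+2+o(1)}$.

### 3.2 Representing paths by jobs

Consider an acyclic directed graph with nodes $1,\dots,N$, where $N\geq2$, and with a rational probability $\pi_j>0$ on each arc $j$. A path from $1$ to $N$ is *complete*, and we assume that every node lies on a complete path. For a rational $\rho>1$, we call the graph *$\rho$-separated* if there are positive rationals $p_1=1,p_2,\dots,p_N$ such that:

- **(a)** $\pi_j\le\rho^{-4}$ for every arc $j$;
- **(b)** $p_{u+1}\le\rho^{-4}p_u$ for every $u<N$;
- **(c)** $p_u/\rho\le\pi(S)\le\rho p_u$ for every path $S$ from $1$ to $u$.

In such a graph, the probability of surviving a path identifies the node at which the path ends.

Set $\mu=1-1/\rho$ and $K=\lceil8\rho^3/\mu^2\rceil$. Define

$$V_u=K^{N-u}\ \ (u<N),\qquad V_N=0,\qquad C_u=\rho^{-2}p_uV_u.$$

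Each arc $j=(u,v)$ becomes a job with probability $\pi_j$ and

$$r_j=\frac{V_u}{\pi_j}-V_v,\qquad c_j=C_u-C_v.\tag{2}$$

**Lemma 1.** *For a $\rho$-separated graph, the rewards and costs (2) are positive, and the indices decrease strictly along every path. Every complete path $S$ has $R(S)=V_1$ and $c(S)=C_1$. Every other set $S$ of jobs satisfies*

$$z(S)\le V_1-C_1-\Gamma,\qquad\text{where }\Gamma=\frac{\mu p_N}{2\rho^2}.$$

*Proof.* For an arc $j=(u,v)$, conditions (a) and (c) give $p_v\le\rho^{-2}p_u$, so $v>u$. Hence $V_v\le V_u/K$ and $C_v\le C_u/K$. Since $1-\pi_j\ge\mu$, we obtain

$$0<\pi_jr_j\le V_u,\qquad c_j\ge(1-1/K)C_u>0,\qquad V_u\le Z_j\le V_u/\mu.\tag{3}$$

Let $J^u$ be the set of arcs leaving $u$. As $K\mu>1$, the jobs of $J^u$ have strictly larger indices than those of $J^{u'}$ whenever $u<u'$. By (2) and induction, every path from $u$ to $N$ has expected reward $V_u$ and cost $C_u$.

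Let $S$ be a set that is not a complete path. Call $u$ *regular* if $S\cap(J^1\cup\dots\cup J^{u-1})$ is a path from $1$ to some node $v\ge u$. Node $1$ is regular and node $N$ is not, so we can choose a regular $u$ for which $u+1$ is not regular. Let $S^0$ be the corresponding path and $v$ its end, and put $k=|S\cap J^u|$. Then either $v>u$ and $k\ge1$, or $v=u$ and $k\ne1$.

Write $p=\pi(S^0)$ and $x=\rho^2p/p_u$. Then $x\le\rho^3$ and $pV_u=xC_u$. Comparing $S$ with a complete path that extends $S^0$ gives

$$V_1-C_1-z(S)=(pV_v-C_v)-B(S\setminus S^0,p).\tag{4}$$

The jobs after $J^u$ have index at most $V_u/(K\mu)$, which also bounds their joint expected reward. We have $1/K\le\mu/8$ and $\rho^3/(K\mu)\le\mu/8$. Therefore (a) and (3) yield

$$\frac{B(S\setminus S^0,p)}{C_u}\le\sum_{l=0}^{k-1}\Big(x\rho^{-4l}-1+\frac\mu8\Big)+\frac\mu8.\tag{5}$$

There are three cases.

- Suppose $v>u$ and $k\ge1$. Then $x\le1/\rho=1-\mu$, so the right side of (5) is at most $-3\mu/4$. Moreover $pV_v-C_v\ge0$ by (c).
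- Suppose $v=u$ and $k=0$. The right side of (5) is $\mu/8$, whereas $(pV_u-C_u)/C_u=x-1\ge\rho-1\ge\mu$.
- Suppose $v=u$ and $k\ge2$. Each term with $l\ge1$ is at most $-7\mu/8$. The right side of (5) is thus at most $x-1-5\mu/8$, whereas $(pV_u-C_u)/C_u=x-1$.

In each case (4) is at least $\mu C_u/2\ge\Gamma$. ∎

**Example 1.** Table 1 applies (2) to a graph with four nodes. It uses $V=(1200,120,12,0)$ and $C=(900,48,3,0)$, which are less widely spaced than the values in the proof. The complete paths consist of the jobs $\{1,3\}$ and $\{2,4\}$. Both have expected reward 1200 and cost 900, and every other set has profit at most 299.

| $j$ | arc | $\pi_j$ | $c_j$ | $r_j$ |
|---|---|---|---|---|
| 1 | (1,2) | 1/2 | 852 | 2280 |
| 2 | (1,3) | 1/3 | 897 | 3588 |
| 3 | (2,4) | 1/3 | 48 | 360 |
| 4 | (3,4) | 1/2 | 3 | 24 |

*Table 1: The jobs of Example 1.*

### 3.3 Two routes of almost equal length

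In this subsection and the next, $\Pi$ is finite and has rank $d\ge3$. Choose $q_1>\dots>q_d$ in $\Pi$ such that the numbers $a_i=-\ln q_i$ are linearly independent over $\mathbb Q$. The map $L(v)=\sum_{i=1}^d a_iv_i$ is then injective on $\mathbb Z^d$.

A *word* $X$ is a sequence of letters from $\{1,\dots,d\}$. It describes a route on which the letter $i$ is an arc of probability $q_i$. Let $\#X\in\mathbb Z^d$ count the occurrences of each letter. The *length* of $X$ is $L(\#X)$.

To apply Lemma 1, we need pairs of routes that almost meet at their ends and nowhere in between. For $w\in\mathbb Z^{d-1}$, let $\operatorname{dist}(w)$ be the distance from $\sum_{i<d}a_iw_i$ to the nearest integer multiple of $a_d$. It is positive when $w\ne0$. Fix a rational $\rho>1$ so close to 1 that $\delta=4\ln\rho$ satisfies

$$\operatorname{dist}(w)\ge2\delta\qquad\text{for all nonzero }w\in\{-1,0,1\}^{d-1}.\tag{6}$$

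In particular, $2\delta\le a_i\le a_d-2\delta$ for $i<d$.

**Lemma 2.** *Let $v\in\mathbb Z^d$ be nonzero with $|L(v)|<\delta$. In time $O(\|v\|_1^2)$ one can find nonempty words $X$ and $Y$, with at most $6\|v\|_1$ letters in total, such that:*

1. *$\#X-\#Y=v$;*
2. *every nonempty proper prefix of $X$ differs in length by at least $\delta$ from every nonempty proper prefix of $Y$.*

*Proof.* Call $w\in\mathbb Z^{d-1}$ *forbidden* if $\operatorname{dist}(w)<\delta$. By (6), two distinct forbidden points differ by at least 2 in some coordinate. The points $0$ and $\bar v=(v_1,\dots,v_{d-1})$ are forbidden. They are distinct, because $v\ne0$ and $|L(v)|<a_d$.

We first join them by a walk without forbidden interior points. Take a shortest walk in unit steps, and let $w$ be a forbidden interior point with predecessor $w-e$ and successor $w+e'$. If $e'\ne e$, replace $w$ by $w-e+e'$. If $e'=e$, replace it by the three points

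$$w-e+e'',\qquad w+e'',\qquad w+e+e'',$$

where $e''$ is a unit coordinate vector orthogonal to $e$. Such a vector exists because $d\ge3$. The new points, the predecessor and the successor are all at $\ell_\infty$-distance 1 from $w$, so none of them is forbidden. The replacements therefore do not interfere with each other. The resulting walk has between 2 and $3\|v\|_1$ steps.

We now follow this walk, starting from two empty words. Let $D$ be the current length of $X$ minus that of $Y$.

- For a step $+e_i$, first append $d$ to $Y$ if $D>0$. Then append $i$ to $X$.
- For a step $-e_i$, first append $d$ to $X$ if $D<0$. Then append $i$ to $Y$.

By induction, $|D|<a_d$ throughout. After the first letter and before the last, $D$ is congruent modulo $a_d$ to $\sum_{i<d}a_iw_i$ for an interior point $w$ of the walk. At these moments $|D|\ge\delta$. Consequently, every letter except the first is appended to a word that is shorter than the other by at least $\delta$. In particular, both words are nonempty.

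The last letter is some $i<d$, so at the end $|D|\le\max\{a_i,a_d-a_i\}\le a_d-2\delta$. The vectors $\#X-\#Y$ and $v$ agree in their first $d-1$ coordinates. As $|D-L(v)|<a_d$, they also agree in the last one. This proves the first property.

For the second, take nonempty proper prefixes of $X$ and $Y$, of lengths $x$ and $y$. Both are extended at some moment. Suppose that the prefix of $X$ is extended first. At that moment $Y$ has length at least $x+\delta$ and at most $y$, so $y\ge x+\delta$. The other case is symmetric.

Finally, $e^\delta$ and the $q_i$ are fixed rationals. Each test compares products of $O(\|v\|_1)$ such rationals, and these products change by $O(1)$ factors per step. This gives the time bound. ∎

### 3.4 A lower bound for finite sets

We next encode integers by short vectors to which Lemma 2 applies. Splitting numbers into digits and enumerating the carries is a standard technique (see Abboud et al., 2014). Here the digits are taken along a reduced lattice basis. The algorithm of Lenstra et al. (1982) finds, in polynomial time, a basis of a full-rank lattice in $\mathbb Z^d$ whose Euclidean norms have product at most $2^{d(d-1)/4}$ times the determinant.

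**Lemma 3.** *Given an instance of Subset Sum, one can compute nonzero vectors $v^1,\dots,v^m\in\mathbb Z^d$ and a set $\mathcal T\subseteq\mathbb Z^d$ with $|\mathcal T|\le m^d$ such that*

$$\|v^k\|_1=O\big((mT)^{1/(d-1)}\big),\qquad |L(v^k)|\le\frac{\ln\rho}{m},$$

*and, for every $I\subseteq\{1,\dots,m\}$,*

$$\sum_{k\in I}s_k=T\iff\sum_{k\in I}v^k\in\mathcal T.$$

*The running time is polynomial in $m$ and $\log T$.*

*Proof.* Let $M$ be a positive integer, chosen below. Put $H=AmM$, where $A\ge3d^2/\ln\rho$ is a fixed integer. Compute integers $h_i$ with $|h_i-Ha_i|\le1$. Since $H\delta\ge1$, we have $1\le h_i\le h_d$. Define

$$\Phi(v)=\Big(v_1,\dots,v_{d-1},\sum_{i=1}^dh_iv_i\Big).$$

The lattice $\Phi(\mathbb Z^d)$ has determinant $h_d=O(mM)$. Compute a reduced basis $\Phi(u^1),\dots,\Phi(u^d)$, and let $b_i=\lceil M/\|\Phi(u^i)\|_\infty\rceil$. Then

$$b_1\cdots b_d\ge\frac{M^d}{2^{d(d-1)/4}h_d}=\Omega(M^{d-1}/m).$$

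We can therefore choose $M=O((mT)^{1/(d-1)})$ so that $b_1\cdots b_d>T$.

Write $s_k=\sum_ix_{ki}\,b_1\cdots b_{i-1}$ with digits $0\le x_{ki}<b_i$, and set $v^k=\sum_ix_{ki}u^i$. This vector is nonzero, and $\|\Phi(v^k)\|_\infty\le dM$. Its first $d-1$ coordinates are thus at most $dM$ in absolute value, and its last is at most $d^2M$. Hence

$$\|v^k\|_1\le2d^2M,\qquad |L(v^k)|\le\frac{dM+\|v^k\|_1}{H}\le\frac{\ln\rho}{m}.$$

Let $\mathcal T$ consist of the vectors $\sum_iy_iu^i$ whose integer coefficients satisfy $0\le y_i<mb_i$ and $\sum_iy_i\,b_1\cdots b_{i-1}=T$. Once $y_1,\dots,y_{i-1}$ are known, $y_i$ is determined modulo $b_i$. So $\mathcal T$ has at most $m^d$ elements and can be enumerated. The equivalence follows from the linear independence of the $u^i$. ∎

**Theorem 2.** *Let $\Pi$ be finite of rank $d\ge3$, and let $\gamma>2$. Suppose that UJSSP($\Pi$) can be solved in time $O(n^\gamma)$ when rewards and costs are integers of $O(n)$ bits. Then Subset Sum can be solved in time $T^{\gamma/(d-1)}m^{O(1)}$.*

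*Proof.* Apply Lemma 3, and then apply Lemma 2 to each $v^k$ to obtain words $X_k$ and $Y_k$.

*The graph.* Take junction nodes $0,\dots,m$. Join junction $k-1$ to junction $k$ by two internally disjoint routes spelling $X_k$ and $Y_k$. The number of arcs is

$$n=O\big(m(mT)^{1/(d-1)}\big).\tag{7}$$

Give junction $k$ the *position* $\sum_{l\le k}L(\#Y_l)$. An interior node gets the position of the preceding junction plus the length of the prefix leading to it. Renumber the nodes $1,\dots,N$ by increasing position, and let $p_u=e^{-t}$ for a node $u$ at position $t$.

This graph is $\rho$-separated. Condition (a) holds because $a_i\ge2\delta$. The length of a path from the first node differs from the position of its end by at most $\sum_k|L(v^k)|\le\ln\rho$, which gives (c). For (b), we check that distinct nodes have positions at least $\delta$ apart:

- Consecutive junctions are at least $a_1$ apart.
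- An interior node lies at least $a_1$ after the preceding junction, and at least $a_1-\ln\rho\ge\delta$ before the next one.
- Interior nodes of one route are at least $a_1$ apart. Those of two parallel routes are at least $\delta$ apart, by Lemma 2.

Construct the jobs of Lemma 1. The complete path that follows $X_k$ exactly for $k\in I$ has letter counts $\sum_k\#Y_k+\sum_{k\in I}v^k$. We must therefore decide, for each $y\in\mathcal T$, whether some complete path has counts $\nu=\sum_k\#Y_k+y$. We may assume that $\nu\ge0$ and $\|\nu\|_1\le n$. As $L$ is injective, the question is whether some complete path $S$ has $\pi(S)=P$, where $P=\prod_iq_i^{\nu_i}\le1$.

*Breaking the tie.* Let $Q$ be a common denominator of the $q_i$. Choose positive dyadic rationals $\tilde a_i$ of $O(n)$ bits with $|\tilde a_i-a_i|<Q^{-2n}/(16n)$. Choose a power of two $\kappa=2^{-O(n)}$ with $\kappa(1+n(a_d+1))<\Gamma$.

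For each job of probability $q_i$, raise the reward by $\kappa(1-q_i)/q_i$ and the cost by $\kappa P\tilde a_i$. Every index rises by $\kappa$, so the order of the jobs is unchanged. By (1), the new profit is

$$z'(S)=z(S)+\kappa-\kappa\big(\pi(S)+P\,\tilde a(S)\big),$$

where $\tilde a(S)$ is the sum of the values $\tilde a_i$ over the jobs of $S$. The expression in parentheses lies between $0$ and $1+n(a_d+1)$. By Lemma 1, every maximizer of $z'$ is therefore a complete path.

All complete paths have the same value of $z$. Among them, a maximizer of $z'$ thus minimizes

$$\frac{\pi(S)}P+\tilde a(S)=\varphi\Big(\frac{\pi(S)}P\Big)+1-\ln P+E(S),$$

where $\varphi(x)=x-1-\ln x$ and $|E(S)|<Q^{-2n}/16$.

Both $\pi(S)$ and $P$ are integer multiples of $Q^{-n}$. If they differ, then $|\pi(S)/P-1|\ge Q^{-n}$. The function $\varphi$ is convex, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1/4$ on $(0,2]$. Hence $\varphi(\pi(S)/P)\ge Q^{-2n}/8$ whenever $\pi(S)\ne P$. It follows that, if some complete path has probability $P$, then so does every optimal set. One call to the UJSSP algorithm thus settles each $y\in\mathcal T$.

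*Size of the reduction.* The numbers $\rho$ and $K$ are constants, and $N\le n+1$. The rewards and costs have magnitude $2^{O(n)}$. They have a common denominator equal to a constant times $Q^n$ times a power of two with exponent $O(n)$. Scaling turns them into integers of $O(n)$ bits. Using power series for the logarithms and fast integer multiplication, each instance is constructed in time $n^{2+o(1)}$. There are at most $m^d$ instances, so (7) gives the result. ∎

**Corollary 1.** *Let $\Pi$ be finite of rank $d\ge4$. Under SETH, UJSSP($\Pi$) cannot be solved in time $O(n^{d-1-\varepsilon})$ for any $\varepsilon>0$, even if rewards and costs are integers of $O(n)$ bits.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 2 with $\gamma=d-1-\varepsilon$, and use (H1). ∎

For whole percentages, $O(n^{26})$ operations therefore suffice, and SETH excludes time $O(n^{24-\varepsilon})$. The same bounds hold for $\Pi=\{1/2,1/3,\dots,1/100\}$, the set of probabilities used in the second dataset of Agnetis et al. (2025).

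### 3.5 The general case

Because Theorem 2 holds for every finite set of rank at least 3, it settles infinite sets as well.

**Theorem 3.** *Assume ETH, and let $\Pi\subseteq\mathbb Q\cap(0,1)$ be nonempty. Then UJSSP($\Pi$) is polynomially solvable if and only if $\Pi$ has finite rank. Equivalently, only finitely many primes divide the numerators and denominators of its elements, written in lowest terms.*

*Proof.* Finite rank suffices by Theorem 1. Its proof also shows that a set of finite rank involves finitely many primes, and the converse is immediate.

Suppose that $\Pi$ has infinite rank and that UJSSP($\Pi$) has a polynomial algorithm. The instances in Theorem 2 have $O(n^2)$ bits. There is thus a single $\gamma>2$ for which the hypothesis of that theorem holds for all finite subsets of $\Pi$. A subset of rank $d\geq3$ with $\gamma/(d-1)<\sigma$ then contradicts (H2). ∎

The same argument, applied to the reciprocals of the first $k$ primes, shows that under ETH no algorithm solves all $\ell$-bit instances with $k$ distinct probabilities in time $f(k)\,\ell^{o(k)}$.

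## 4 Stepwise exact algorithms

In this section $\Pi$ is finite of rank $d\ge1$, and $q_1,\dots,q_d\in\Pi$ have independent logarithms. We consider the largest number of candidates retained at any step, over all instances with at most $n$ jobs. No complexity assumption is needed.

### 4.1 Forward stepwise exact algorithm

**Theorem 4.** *For finite $\Pi$ of rank $d$, the forward algorithm retains $\Theta(n^d)$ candidates in the worst case.*

*Proof.* The upper bound is part of Theorem 1. For the lower bound, let $\lambda=\frac12(q_1\cdots q_d)^t$. For each $i$, take $t$ jobs with probability $q_i$, index 1 and cost $-\lambda\ln q_i$. Append $O(t)$ further jobs of index 1 whose joint expected reward exceeds $1-\lambda$. For a subset $S$ of the first $dt$ jobs,

$$F(S,r)=1-(1-r)\pi(S)+\lambda\ln\pi(S).$$

There are $(t+1)^d$ possible values $P$ of $\pi(S)$. At the point $r=1-\lambda/P$, which lies in $[1/2,1-\lambda]$, the sets with $\pi(S)=P$ are strictly better than all others. Hence $f_{dt}$ has $(t+1)^d$ pieces.

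These strict inequalities persist if we replace the costs by sufficiently close rationals and slightly lower the indices of the appended jobs, so that they are sequenced last. ∎

### 4.2 Backward stepwise exact algorithm

The *directed $k$-grid* has nodes $(x,y)\in\{0,\dots,k\}^2$, and its arcs increase one coordinate by 1. We use the following result.

**Theorem 5** (Gajjar and Radhakrishnan, 2019, Theorem 1 and Section 1.1). *The arcs of the directed $k$-grid can be given weights $\alpha_j+\lambda\beta_j$, with rational coefficients, such that the shortest path length from $(0,0)$ to $(k,k)$ has $k^{\Omega(\log k)}$ linear pieces as a function of $\lambda$.*

After an affine change of parameter, all these pieces occur within $0\le\lambda\le1$.

**Theorem 6.** *Let $\Pi$ be finite of rank $d$. In the worst case, the backward algorithm retains $n^{O(1)}$ candidates if $d=1$, and $n^{\Theta(\log n)}$ candidates if $d\ge2$.*

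*Proof.* For the upper bounds, renumber the jobs of $J_{\ge j}$ from 1. It suffices to count the pieces of $\max_SB(S,p)$ for $(\min\Pi)^n\le p\le1$.

*Upper bound for every rank.* Consider the layered graph with nodes $(i,\pi(S_{\le i}))$, for all $i$ and $S$. From node $(i-1,P)$, skipping job $i$ has weight 0 and selecting it has weight $pP\pi_ir_i-c_i$. Join the last layer to a sink. Paths then correspond to sets $S$, and the weight of a path is $B(S,p)$.

Suppose that each layer has at most $W$ nodes. Following Gusfield (1980), split the paths between two given nodes at a middle layer. Their optimal weight is a maximum of at most $W$ sums of two convex piecewise linear functions. Doubling the number of layers therefore multiplies the bound on the number of pieces by at most $2W$. This gives at most

$$(2W)^{\lceil\log_2(n+1)\rceil}\tag{8}$$

pieces. Since $W=O(n^d)$, this is $n^{O(\log n)}$.

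*Upper bound for rank one.* We use an exchange argument of the kind familiar from knapsack proximity bounds. There are a $q<1$ and an integer $h\ge2$ with $\Pi\subseteq\{q,\dots,q^h\}$. Write $\pi_i=q^{k_i}$, and let $k(S)=\sum_{i\in S}k_i$.

Fix an integer $\alpha$ and a set $S$ that is optimal for $p=q^\alpha$. Let $p'=q^{\alpha'}$ with $\alpha\le\alpha'\le\alpha+1$. Among the sets that are optimal for $p'$, choose $S'$ with $|S\triangle S'|$ smallest. Put

$$A_i=\alpha+k(S_{\le i}),\qquad A'_i=\alpha'+k(S'_{\le i}),\qquad D_i=A_i-A'_i.$$

We claim that $|D_i|\le3h^3$ for all $i$.

Suppose that $D_t>3h^3$. Let $I$ be the maximal interval of indices that contains $t$ and on which $D_i\ge h^2$. We have $|D_0|\le1$, and $D_i$ changes by at most $h$ per job. So $D_i<h^2+h$ at the start of $I$, and $I$ contains more than $h^2$ jobs of $S\setminus S'$ up to $t$. At least $h$ of these have a common exponent $k'$. We choose sets $U\subseteq S\setminus S'$ and $U'\subseteq S'\setminus S$ as follows.

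- If $I$ contains the last job, let $U$ consist of one of these jobs and let $U'=\emptyset$.
- Otherwise $D_i<h^2+h$ also at the end of $I$. By the same count, $I$ contains $h$ jobs of $S'\setminus S$ after $t$ with a common exponent $k''$. Let $U$ consist of $k''$ jobs of the first kind and $U'$ of $k'$ jobs of the second kind.

Move $U$ from $S$ to $S'$, and $U'$ from $S'$ to $S$. Each $A_i$ falls, and $A'_i$ rises, by a common amount $\Delta_i$. This amount is zero outside $I$, and $0\le\Delta_i\le h^2\le D_i$ inside $I$. By convexity,

$$q^{A_i-\Delta_i}+q^{A'_i+\Delta_i}\le q^{A_i}+q^{A'_i}.$$

The total cost is unchanged, so by (1) the exchange does not decrease $B(S,p)+B(S',p')$. As $S$ was optimal for $p$, the new $S'$ is still optimal for $p'$. It is also closer to the original $S$, a contradiction. The case $D_t<-3h^3$ is symmetric, and the claim follows.

On the interval $[q^{\alpha+1},q^\alpha]$ we may thus restrict the layered graph to $W=O(h^3)$ nodes per layer, located around the path of $S$. Then (8) is polynomial in $n$. At most $hn$ such intervals cover the range of $p$.

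*Lower bound for rank at least two.* In the directed $k$-grid, give the horizontal arcs probability $q_1$ and the vertical arcs probability $q_2$. Every path from $(0,0)$ to $v=(x,y)$ has probability exactly $p_v=q_1^xq_2^y$, and these values are distinct. With its nodes ordered by decreasing $p_v$, the grid is therefore $\rho$-separated for some rational $\rho>1$.

Construct the jobs of Lemma 1. By continuity, there is a rational $\xi$ with $0<\xi<1-q_1$ such that, for all $p\in[1-\xi,1]$, the complete paths beat every other set in $B(\cdot,p)$ by at least $\Gamma/2$.

Take the weights of Theorem 5 and a rational $\varepsilon>0$. For each arc $j=(u,v)$, add $\varepsilon\beta_j/(\xi p_v)$ to its reward and $\varepsilon(\alpha_j+\beta_j/\xi)$ to its cost. For sufficiently small $\varepsilon$, the data remain positive, the indices still decrease along paths, and only complete paths are optimal on $[1-\xi,1]$. For a complete path $S$ we now have

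$$B(S,p)=pV_1-C_1-\varepsilon\sum_{j\in S}\Big(\alpha_j+\frac{1-p}{\xi}\,\beta_j\Big).$$

By Theorem 5, the envelope has $k^{\Omega(\log k)}$ pieces on $[1-\xi,1]$.

Finally, add one job with probability $q_1$ and the largest index. Just before handling this job, the backward algorithm stores the envelope on $[q_1,1]$, which contains $[1-\xi,1]$. The instance has $2k(k+1)+1$ jobs, and the bound follows. ∎

## 5 Conclusions

Under ETH, restricting UJSSP to a set of rational probabilities makes it polynomially solvable exactly when that set has finite multiplicative rank. Under SETH, the rank of a finite set also determines the best exponent up to an absolute additive constant, and the forward stepwise algorithm is optimal in this sense. The backward algorithm behaves differently: two multiplicatively independent probabilities already make it superpolynomial.

These are worst-case results. The instances of Theorem 2 have exponentially large integer costs. Large costs cannot be avoided altogether, because the dynamic program of Agnetis et al. (2025) needs only $O(n\sum_jc_j)$ operations.

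We have not determined the exact exponent. For finite sets of rank $d\ge4$, the conditional lower bound is $d-1$. The upper bound is $d+1$ in arithmetic operations, or $d+2+o(1)$ in bit operations on the instances of Corollary 1. Closing this gap is a natural next step.
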